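\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,mathtools,amsthm,amssymb,enumitem,algorithm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\Reg}{\operatorname{Reg}}
\renewcommand{\paragraph}[1]{\vspace{0.4em}\noindent\textbf{#1}}
\newcommand{\itparagraph}[1]{\vspace{0.4em}\noindent\textit{#1}}

\title{A Short Proof of the Semi-bandit Regret Bound for Dispersed Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning a combinatorial algorithm on a stream of instances is an online
optimization problem with discontinuous losses. Balcan, Dick, and Pegden showed
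that if the discontinuities are dispersed, and each round reveals the loss on one
cell of a partition of the parameter space, then the continuous Exp3-SET
algorithm has nearly the regret achievable with full information.

We give a short, self-contained proof of their theorem, with the same algorithm,
hypotheses, and bound. The usual analysis proves a second-order regret
inequality for the estimated losses on every run, and then takes the expectation
of each of its terms. We show that this inequality can be skipped. After a
rescaling, the expected total weight of the algorithm barely grows, and Jensen's
inequality turns this fact into a bound on the volume of parameters that
outperform the learner.
\end{abstract}

\section{Introduction}

\paragraph{Overview.} In online data-driven algorithm design, a learner picks the
parameters of an algorithm before each new problem instance. Performance can jump
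when the parameters move slightly, and evaluating it at every parameter is
expensive. Balcan, Dick, and Pegden~\citep{BDP} observed that a single run often
reveals the performance on a whole region of parameters. Their main theorem
bounds the regret under this semi-bandit feedback, and it underlies their
guarantees for knapsack and clustering algorithms. This paper gives a simpler
proof of that theorem.

\paragraph{Problem Setup.} The parameter space $\cC\subset\mathbb{R}^d$ has
positive volume and lies in a ball of radius $R$. In round $t$ the learner plays
$\rho_t\in\cC$ and pays $\ell_t(\rho_t)$, where $\ell_t:\cC\to[0,1]$. Before the
play, $\cC$ is partitioned into at most $M$ \emph{feedback sets}, unknown to the
learner. Write $A^{(t)}(\rho)$ for the one containing $\rho$. After the play, the
learner is shown $A^{(t)}(\rho_t)$ and the restriction of $\ell_t$ to it. The
adversary is oblivious: the losses may be random, but they are drawn before the
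game and independently of the learner's coins. All sets and functions are assumed
measurable, jointly with the randomness, and balls are closed.

The regret is $\sum_{t=1}^T(\ell_t(\rho_t)-\ell_t(\rho^*))$, where $\rho^*$
minimizes $\sum_{t=1}^T\ell_t$. We keep the standing assumption of~\citep{BDP}
that there is an \emph{$r_0$-interior minimizer}: almost surely, $\rho^*$ can be
chosen with $B(\rho^*,r_0)\subset\cC$. The notation $\tilde O$ hides logarithmic
factors and all parameters except $T$ and $d$.

\paragraph{Main Results and Techniques.}

\itparagraph{The Semi-bandit Regret Bound.} Dispersion limits how many losses can
jump between two nearby points.

\begin{definition}[\citep{BDP}]
Fix $L\ge 0$ and let
\[
D(T,\epsilon)=\max_{\substack{\rho,\rho'\in\cC\\ \|\rho-\rho'\|_2\le\epsilon}}
\bigl|\{t\le T: |\ell_t(\rho)-\ell_t(\rho')|>L\|\rho-\rho'\|_2\}\bigr|.
\]
The losses are \emph{$f$-point-dispersed} if $\E[D(T,\epsilon)]\le f(T,\epsilon)$
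for all $T$ and $\epsilon>0$. They are \emph{$\beta$-point-dispersed} if
$\E[D(T,\epsilon)]=\tilde O(\epsilon T)$ for all $T$ and $\epsilon\ge T^{-\beta}$.
\end{definition}

\begin{theorem}[Theorem 2 of \citep{BDP}]\label{thm:beta}
On $\beta$-point-dispersed losses, continuous Exp3-SET (Algorithm~\ref{alg}) with
a suitable step size has expected regret $\tilde O(\sqrt{dT}+T^{1-\beta})$.
\end{theorem}

Section~\ref{sec:online} proves this together with its precise form for
$f$-point-dispersion (Theorem~\ref{thm:main}). Both come from one inequality. If
$\lambda$ is the step size and $\Reg(\rho)$ is the expected regret against the
point $\rho$, then for any fixed losses
\begin{equation}\label{eq:key}
\int_\cC e^{\lambda\Reg(\rho)}\,d\rho\ \le\ e^{\lambda^2MT/2}\vol(\cC).
\end{equation}
Thus the points that beat the learner by a wide margin occupy a very small
volume. Under dispersion, if $\rho^*$ beats the learner by a wide margin, then so
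does a whole ball. Comparing the two volumes gives the theorem.

\itparagraph{Explicit Comparison of Proofs.} The earlier arguments known to us
pass through a second-order inequality for the estimated losses $\hat\ell_t$,
valid on every run. With $p_t$ the learner's density and $q$ the uniform density
on a ball $B$ around $\rho^*$, it reads
\begin{equation}\label{eq:old}
\sum_{t}\int p_t\hat\ell_t-\sum_{t}\int q\,\hat\ell_t
\ \le\ \frac1\lambda\log\frac{\vol(\cC)}{\vol(B)}
+\frac\lambda2\sum_{t}\int p_t\hat\ell_t^{\,2}.
\end{equation}
\begin{itemize}[nosep,leftmargin=*]
\item \textit{Log-normalizer proof.} In~\citep{BDP}, the logarithm of the total
weight is bounded from above by telescoping, and from below by a convexity
argument on $B$. These are the two halves of~\eqref{eq:old}. Each of the three
random sums then needs its own expectation computation.
\item \textit{Relative-entropy proof.} The shortest route we can assemble from
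the literature gets~\eqref{eq:old} by telescoping the relative entropy between
$q$ and $p_t$ and bounding each increment; see~\citep[Lemma~1]{HEK}, and
\citep[Proposition~A.4]{ZZLM} for a compact finite-armed version. The three
expectation computations remain.
\item \textit{This paper.} We average over the learner's draw first. Each weight
has only two possible next values, so the expected total weight can be written
down and bounded in one display. The proof uses no pathwise regret bound,
logarithmic potential, or comparator distribution, and none of the three sums
in~\eqref{eq:old} appears. The estimates are gone before the ball is introduced.
\end{itemize}

\itparagraph{Extensions.} Section~\ref{sec:ext} reuses the two steps of the proof
to treat minimizers on the boundary of a convex domain and adaptive adversaries.
The main theorem does not depend on that section.

\paragraph{Related Work.} Gupta and Roughgarden~\citep{GR} formalized data-driven
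algorithm selection. Cohen-Addad and Kanade~\citep{CK} studied the online problem
for smoothed piecewise constant losses, and Balcan, Dick, and
Vitercik~\citep{BDV} introduced dispersion. Algorithm~\ref{alg} is the continuous
form, due to~\citep{BDP}, of Exp3-SET~\citep{Alon}, which descends from
Exp3~\citep{Auer}. Sharma and Jones~\citep{SJ} extend the log-normalizer proof to
approximate feedback.

The ingredients of our proof are classical. The quadratic bound on $e^{-x}$, the
count of feedback sets, and the volume comparison all occur in~\citep{BDP} and
go back to~\citep{Auer,Alon,BDV}. Exponentiated regret is a standard potential
under full information~\citep{CBL,KvE}. Bounding the \emph{expected} growth of an
exponential potential under sampled updates is the method of Grigoriadis and
Khachiyan~\citep{GK} for matrix games. Inequality~\eqref{eq:key} itself is dual,
by the Gibbs variational principle, to the familiar relative-entropy bound on
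expected regret. Our contribution is the direct derivation, which we have not
found in the literature on this problem.

\section{Semi-bandit Optimization via the Expected Total Weight}
\label{sec:online}

This section contains the whole proof. We first recall the algorithm. Integrals
are over $\cC$ with respect to $d\rho$ unless marked otherwise.

\begin{algorithm}[h]
\textbf{Parameter:} step size $\lambda\ge0$. Start from $w_1\equiv1$. In round $t=1,\dots,T$:
\begin{enumerate}[nosep,leftmargin=*]
\item Draw $\rho_t$ from the density $p_t=w_t/\int w_t$. Write
$a_t(\rho)=\int_{A^{(t)}(\rho)}p_t$.
\item Set $\hat\ell_t=\ell_t/a_t$ on the observed set $A^{(t)}(\rho_t)$, and
$\hat\ell_t=0$ elsewhere.
\item Set $w_{t+1}=w_t\,e^{-\lambda\hat\ell_t}$.
\end{enumerate}
\caption{Continuous Exp3-SET \citep{BDP}}
\label{alg}
\end{algorithm}

Let $\E_t$ denote expectation over $\rho_t$, given everything determined before
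it is drawn. Since the feedback sets form a partition, $\rho$ is observed exactly
when $\rho_t\in A^{(t)}(\rho)$. Hence, under this conditioning,
\begin{equation}\label{eq:coin}
\hat\ell_t(\rho)\ \text{ equals }\ \ell_t(\rho)/a_t(\rho)\ \text{ with probability }
a_t(\rho),\ \text{ and $0$ otherwise.}
\end{equation}
We have $a_t(\rho)=0$ only on feedback sets of volume zero. These are almost
surely never played, and we omit them from all integrals. By Fubini's theorem,
almost every $\rho$ almost surely avoids them in all rounds. For such $\rho$,
\eqref{eq:coin} gives $\E_t[\hat\ell_t(\rho)]=\ell_t(\rho)$.

\begin{theorem}[Theorem 5 of \citep{BDP}]\label{thm:main}
Let $\cC\subset\mathbb{R}^d$ lie in a ball of radius $R$. Suppose the losses
$\ell_t:\cC\to[0,1]$ are $f$-point-dispersed for the constant $L$ and have an
$r_0$-interior minimizer, and that every round has at most $M$ feedback sets.
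For each $r\in(0,r_0]$, Algorithm~\ref{alg} with
$\lambda=\sqrt{d\log(R/r)/(TM)}$ satisfies
\[
\E\Bigl[\sum_{t=1}^T\bigl(\ell_t(\rho_t)-\ell_t(\rho^*)\bigr)\Bigr]
\le\tfrac32\sqrt{dTM\log(R/r)}+f(T,r)+TLr .
\]
\end{theorem}

We begin with the part that uses neither geometry nor dispersion.

\begin{lemma}\label{lem:key}
Fix $\lambda>0$ and deterministic losses $\ell_1,\dots,\ell_T:\cC\to[0,1]$. Then
$\Reg(\rho)=\sum_{t=1}^T(\E[\ell_t(\rho_t)]-\ell_t(\rho))$
satisfies~\eqref{eq:key}.
\end{lemma}

\begin{proof}
Let $m_t=\int p_t\ell_t=\E_t[\ell_t(\rho_t)]$, and put
\[
v_t(\rho)=\exp\Bigl(\lambda\sum_{s<t}\bigl(m_s-\hat\ell_s(\rho)\bigr)\Bigr),
\qquad V_t=\int v_t .
\]
The function $v_t$ is $w_t$ times a factor independent of $\rho$, so
$v_t=V_tp_t$. By~\eqref{eq:coin},
\begin{equation}\label{eq:step}
\begin{split}
\frac{\E_t[V_{t+1}]}{V_t}
&=e^{\lambda m_t}\int p_t\bigl(1-a_t+a_te^{-\lambda\ell_t/a_t}\bigr)
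\le e^{\lambda m_t}\int p_t\Bigl(1-\lambda\ell_t+\frac{\lambda^2}{2a_t}\Bigr)\\
&\le e^{\lambda m_t}\Bigl(1-\lambda m_t+\frac{\lambda^2M}{2}\Bigr)
\le e^{\lambda^2M/2}.
\end{split}
\end{equation}
The first inequality uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\ell_t\le1$. The
second holds because each feedback set of positive volume contributes exactly $1$
to $\int p_t/a_t$. The third is $1+x\le e^x$. Since $V_1=\vol(\cC)$, we get
$\E[V_{T+1}]\le e^{\lambda^2MT/2}\vol(\cC)$.

For almost every $\rho$, the exponent in $v_{T+1}(\rho)$ has mean
$\lambda\Reg(\rho)$. So $e^{\lambda\Reg(\rho)}\le\E[v_{T+1}(\rho)]$ by Jensen's
inequality, and integrating over $\rho$ gives~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the losses, which fixes $\rho^*$ and $D=D(T,r)$. Between $\rho^*$
and any $\rho\in B(\rho^*,r)$, all but at most $D$ losses change by at most $Lr$,
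and the others change by at most $1$. Thus
\begin{equation}\label{eq:ball}
\Reg(\rho)\ge\Reg(\rho^*)-TLr-D\qquad\text{for all }\rho\in B(\rho^*,r).
\end{equation}
This ball lies in $\cC$ and has volume at least $(r/R)^d\vol(\cC)$. Restricting
the integral in~\eqref{eq:key} to it and taking logarithms gives, for every
$\lambda>0$,
\[
\Reg(\rho^*)\le\frac{\lambda MT}{2}+\frac d\lambda\log\frac Rr+TLr+D .
\]
Substitute $\lambda$ and average over the losses, using $\E[D]\le f(T,r)$.

In the degenerate case $r=R$, we have $\lambda=0$ and $\cC=B(\rho^*,r)$. The
learner then plays uniformly, so $\int\Reg=0$, and integrating~\eqref{eq:ball}
gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Apply Theorem~\ref{thm:main} with $f(T,\epsilon)=\E[D(T,\epsilon)]$ and
$r=\min\{r_0,T^{-\beta}\}$. Since $f$ is nondecreasing in $\epsilon$, we have
$f(T,r)+TLr\le f(T,T^{-\beta})+LT^{1-\beta}=\tilde O(T^{1-\beta})$. The remaining
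term is $\tilde O(\sqrt{dT})$.
\end{proof}

\section{Two Extensions}\label{sec:ext}

\subsection{Minimizers on the Boundary}

Some assumption on the position of $\rho^*$ is needed. If $\cC=[0,1]\cup\{2\}$
and every loss is the indicator of $[0,1]$, then the losses are $1$-Lipschitz on
$\cC$, yet Algorithm~\ref{alg} has regret $T$. For convex $\cC$, the assumption
is removed in~\citep{BDP} by running the algorithm on an enlarged domain and
projecting its plays. The shrinking argument of Blum and Kalai~\citep{BK} lets us
leave the algorithm unchanged.

\begin{corollary}
If $\cC$ is convex with positive volume, then Theorem~\ref{thm:main} holds for
all $r\in(0,2R)$ without an interior minimizer, with $2R$ replacing $R$ in both
the step size and the bound.
\end{corollary}

\begin{proof}
The set $\rho^*+\frac r{2R}(\cC-\rho^*)$ lies in $\cC\cap B(\rho^*,r)$ and has
volume $(r/2R)^d\vol(\cC)$. Use it in place of the ball in~\eqref{eq:ball}.
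\end{proof}

\subsection{Adaptive Adversaries}

Inequality~\eqref{eq:step} does not use obliviousness, and it controls an
exponential moment. It therefore also yields tail bounds, once it is combined
with the implicit exploration estimate of Koc\'ak et al.~\citep{KNVM}. The
following is a continuous analogue of the finite-armed results of
Neu~\citep{Neu}. Appendix~\ref{app} gives the proof.

\begin{theorem}\label{thm:hp}
Allow $\ell_t$ and the feedback sets of round $t$ to depend on
$\rho_1,\dots,\rho_{t-1}$, and assume an $r_0$-interior minimizer. Fix
$r\in(0,r_0]$ and $\delta\in(0,1)$, and let $H=d\log(R/r)+\log(1/\delta)$. Run
Algorithm~\ref{alg} with $\lambda=\sqrt{H/(TM)}$ and with $\ell_t/(a_t+\lambda)$
replacing $\ell_t/a_t$ in step~2. With probability at least $1-\delta$, the
regret is at most $\frac{15}2\sqrt{TMH}+D(T,r)+TLr$.
\end{theorem}

\section{Conclusion}

The regret theorem of Balcan, Dick, and Pegden follows from a one-round bound on
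the expected total weight, Jensen's inequality, and a comparison of volumes. The
number of feedback sets enters only through $\int p_t/a_t\le M$, and dispersion
enters only in the last step.

\appendix
\section{Appendix for Extensions (Section~\ref{sec:ext})}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Let $\hat\ell_t$ denote the modified estimate, and keep $m_t=\int p_t\ell_t$. The
realized regret against $\rho$ is $G(\rho)=X+Y(\rho)+Z(\rho)$, where
\[
X=\sum_t\bigl(\ell_t(\rho_t)-m_t\bigr),\qquad
Y=\sum_t(m_t-\hat\ell_t),\qquad
Z=\sum_t(\hat\ell_t-\ell_t).
\]

\itparagraph{The term $X$.} Hoeffding's lemma (see~\citep{CBL}) states that
$\E[e^{\lambda(U-\E U)}]\le e^{\lambda^2/8}$ for a random variable $U\in[0,1]$.
Applying it conditionally in each round gives $\E[e^{\lambda X}]\le e^{\lambda^2T/8}$.

\itparagraph{The term $Y$.} The modified estimate is the ordinary estimate of the
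loss $\ell'_t=\ell_ta_t/(a_t+\lambda)$. This loss takes values in $[0,1]$ and is
determined before $\rho_t$ is drawn, so~\eqref{eq:step} applies to it. Also
$m_t-\int p_t\ell'_t\le\lambda\int p_t/a_t\le\lambda M$. Therefore
$\E\bigl[\int e^{\lambda Y}\bigr]\le e^{3\lambda^2MT/2}\vol(\cC)$.

\itparagraph{The term $Z$.} This step follows~\citep{Neu}. Fix $\rho$ and
suppress it from the notation. If $a_t>0$, then
$x=\lambda\ell_t/(a_t+\lambda)$ lies in $[0,1)$, and
$e^x-1\le x/(1-x)\le\lambda\ell_t/a_t$. So
\[
\E_t[e^{\lambda\hat\ell_t}]=1+a_t(e^x-1)\le1+\lambda\ell_t\le e^{\lambda\ell_t}.
\]
If $a_t=0$, the same bound holds because $\hat\ell_t=0$ almost surely. Hence
$\E[e^{\lambda Z(\rho)}]\le1$.

\itparagraph{Combining the terms.} By convexity,
$e^{\lambda G/3}\le(e^{\lambda X}+e^{\lambda Y}+e^{\lambda Z})/3$, so
$\E\bigl[\int e^{\lambda G/3}\bigr]\le e^{3\lambda^2MT/2}\vol(\cC)$. By Markov's
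inequality, with probability at least $1-\delta$ the integral is at most
$e^{3\lambda^2MT/2}\vol(\cC)/\delta$. Inequality~\eqref{eq:ball} holds on every
run with $G$ in place of $\Reg$. Restricting the integral to $B(\rho^*,r)$
therefore gives, on this event,
\[
G(\rho^*)\le\frac92\lambda MT+\frac{3H}{\lambda}+TLr+D(T,r).
\]
Substituting $\lambda=\sqrt{H/(TM)}$ completes the proof.
\end{proof}

\end{document}
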